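\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\rd}{\mathrm{rd}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\numberwithin{equation}{section}

\title{The true and the measured loss of orthogonality of repeated CholeskyQR with round to nearest and Gaussian input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze repeated CholeskyQR in round-to-nearest arithmetic with recursive summation, without any model for the rounding errors. The input $X\in\mathbb{R}^{m\times n}$ has independent Gaussian rows. The results are asymptotic: $n$ is fixed, $m$ is large, the unit roundoff $\uu$ is a sufficiently high power of $1/m$, and the conditioning is a power of $m$ below $\uu^{-1/2}$. We show that the later passes repeat the rounding errors of the earlier ones, so that the usual test $\norm{\fl(Q^{\top}Q)-I}_{F}$ misses the main error. For centred rows, the true loss of orthogonality after a fixed number $k\ge2$ of passes is $m^{1/2+o(1)}\uu$, while the test returns at most $m^{2^{1-k}+o(1)}\uu$. For standard Gaussian input it returns $m^{2^{-k}+o(1)}\uu$, and the limit law of its first entry is that of an iterated Brownian motion. From the third pass on, the test prefers the computed factor to the correctly rounded exact one. Mean-independent rounding errors cannot behave in this way.
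\end{abstract}

\section{Introduction}
CholeskyQR computes the QR factorization of a tall-skinny $X\in\mathbb{R}^{m\times n}$ from the Cholesky factor of the Gram matrix, see Algorithm~\ref{alg:1}. It is attractive because almost all of its work is in two matrix operations, and a parallel run needs a single reduction. When $m\gg n$, its accuracy is limited by the inner products of length $m$ in the first line.

\begin{algorithm}[H]
\caption{$[Q,Y]=\mbox{CholeskyQR}(X,s)$}\label{alg:1}
\begin{algorithmic}[1]
\Require $X\in\mathbb{R}^{m\times n}$, a shift $s\ge0$.
\State $G=X^{\top}X$,
\State $Y=\mbox{Cholesky}(G+sI)$,
\State $Q=XY^{-1}$.
\end{algorithmic}
\end{algorithm}

\subsection{Some CholeskyQR-type algorithms}
One pass loses orthogonality in proportion to $\kappa_{2}(X)^{2}$, so the pass is repeated as in Algorithm~\ref{alg:2}. The case $k=2$, $s=0$ is CholeskyQR2 \cite{Yamamoto}, and the case $k=3$, $s>0$ is Shifted CholeskyQR3 \cite{Fukaya}. One may also repeat until the Gram matrix is close enough to the identity.

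\begin{algorithm}[H]
\caption{$[Q_{k},R]=\mbox{RepeatedCholeskyQR}(X,s,k)$}\label{alg:2}
\begin{algorithmic}[1]
\Require $Q_{0}=X\in\mathbb{R}^{m\times n}$, a shift $s\ge0$, a number of passes $k$.
\State $[Q_{1},Y_{1}]=\mbox{CholeskyQR}(Q_{0},s)$,
\State $[Q_{r},Y_{r}]=\mbox{CholeskyQR}(Q_{r-1},0)$ for $r=2,\dots,k$,
\State $R=Y_{k}\cdots Y_{1}$.
\end{algorithmic}
\end{algorithm}

\subsection{Problems and considerations}
The deterministic analysis in \cite{Yamamoto,Fukaya} bounds the final loss of orthogonality by $6(mn+n(n+1))\uu$. The randomized model of \cite{HM19,CHM} treats the rounding errors as mean-independent random variables of mean zero, and it replaces $m$ by $\sqrt m$ in the error of an inner product. Assumptions of this kind also underlie the analysis of random data in \cite{HM20}, of Householder QR in \cite{CH}, and the recent work on Cholesky factorization \cite{Tropp} and on reduction trees \cite{Sao}. Stochastic rounding satisfies the model. Round to nearest need not, as Kahan stressed \cite{Kahan}.

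The closest work to ours is that of Guan and Fan \cite{GF}. They assume the model for the first Gram matrix only, and obtain a smaller shift and a wider range of $\kappa_{2}(X)$. They point out that a probabilistic analysis of the entire algorithm is difficult, and their bound for orthogonality remains linear in $m$. In their experiments, the reported loss of orthogonality does not grow with $m$ at all.

Two questions arise. Does the model describe the later passes, whose input has been fitted to the rounding errors of the earlier ones? And what does an experiment measure when it forms $Q^{\top}Q$ with the routine that the algorithm has just used? It is well known that a residual evaluated in working precision contains rounding errors. The model predicts that these errors are added to the quantity being measured. We prove that here they cancel it.

\subsection{Our contributions}
Let $\GG(Q)$ be the computed Gram matrix of $Q$. We define its error, the \emph{true} loss of orthogonality and the \emph{measured} loss of orthogonality by
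\[
E(Q)=\GG(Q)-Q^{\top}Q,\qquad \tau(Q)=\norm{Q^{\top}Q-I}_{F},\qquad \mu(Q)=\norm{\GG(Q)-I}_{F}.
\]
All our results are for round to nearest, recursive summation and independent Gaussian rows.

Theorem~\ref{thm:1} treats the entire algorithm and allows the rows to have arbitrary means. It requires $m$ to exceed a polynomial in $n$ and $\log(1/\uu)$, and it requires $m^{10}\kappa^{2}\uu\le1$, where $\kappa$ is the conditioning parameter of Assumption~\ref{ass:2}. Up to polynomial factors in $n$ and $\log(1/\uu)$, it gives
\[
\tau(Q_{k+1})\lesssim\sqrt m\,\uu,\qquad \mu(Q_{k+1})\lesssim\sqrt{\uu\min\{\mu(Q_{k}),m\uu\}}+\uu .
\]
Thus each pass takes a square root of the measured loss, counted in units of $\uu$.

Theorem~\ref{thm:2} shows that the true loss does not follow. For centred rows it stays of order at least $\sqrt m\,\uu$. For one input with nonzero mean, we prove the same for the inner product of two different columns. Theorem~\ref{thm:3} gives the exact limit laws of the first diagonal entry, for a centred and normalized first column and no shift. These two theorems hold as $m\to\infty$ with $m^{3}\uu\to0$ and $\log(1/\uu)=O(\log m)$.

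The reason is as follows. When two nearby sequences with enough randomness are summed with round to nearest, the \emph{difference} of the two running sums evolves like a \emph{stochastically rounded} sum of the differences. As a result, $Q\mapsto E(Q)$ is H\"older continuous with exponent $1/2$, down to a scale close to $\uu$. The algorithm can therefore solve the equation $\GG(Q)=I$ much more accurately than $\GG(Q)$ approximates $Q^{\top}Q$.

\subsection{Outline and notations}
Section~\ref{sec:2} collects known lemmas. The upper bounds are proved in Section~\ref{sec:3}, and the lower bound and the limit laws in Section~\ref{sec:4}. Section~\ref{sec:5} draws consequences for numerical experiments, and Section~\ref{sec:6} concludes.

The $2$-norm and the Frobenius norm are $\norm{\cdot}_{2}$ and $\norm{\cdot}_{F}$. An $O(\cdot)$ term in a matrix identity is measured in $\norm{\cdot}_{F}$. The first $j$ entries of a row vector $v$ form $v_{1:j}$. We write $e(x)=\exp(2\pi\mathrm{i}x)$, and $\rd(x)$ is the integer nearest to $x$, with ties to even. The positive constants $C,c$ may change from line to line.

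\section{Some lemmas from the existing works}\label{sec:2}

\subsection{Rounding error analysis}
We use binary floating-point numbers with $p$ significant bits and unbounded exponent, so $\uu=2^{-p}$. The map $\fl$ rounds to nearest with ties to even, and it is nondecreasing. Let $\mathcal B=\{0\}\cup\{\pm2^{e}:e\in\mathbb Z\}$. A \emph{binade} is an interval between neighbouring points of $\mathcal B$. The floating-point numbers in a binade are equally spaced. We put $\gamma_{n}=n\uu/(1-n\uu)$.

\begin{lemma}[Deterministic error analysis {\cite[Chapters 3, 8 and 10]{Higham}}]\label{lem:det}
We have $|E(Q)|\le\gamma_{m}|Q|^{\top}|Q|$. Cholesky factorization of a positive definite $G$ completes if $20n^{3/2}\kappa_{2}(G)\uu\le1$, and then $|Y^{\top}Y-G|\le\gamma_{n+1}|Y|^{\top}|Y|$. The solution of $qY=x$ by substitution satisfies $q(Y+\Delta Y)=x$ with $|\Delta Y|\le\gamma_{n}|Y|$. If $Y$ is the exact Cholesky factor of $I+F$ and $\norm{F}_{F}\le\frac14$, then $\norm{Y-I}_{F}\le\norm{F}_{F}$.
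\end{lemma}

\subsection{Uniform distribution}
The \emph{discrepancy} $D(\xi)$ of a real random variable $\xi$ is the supremum of $|\PP(\xi\bmod1\in J)-|J||$ over intervals $J\subset[0,1)$.

\begin{lemma}[Erd\H{o}s--Tur\'an and Koksma \cite{KN}]\label{lem:ET}
For every integer $m\ge1$,
\[
D(\xi)\le\frac Cm+C\sum_{a=1}^{m}\frac{|\EE e(a\xi)|}{a}.
\]
If $f$ has period $1$ and total variation $V$ over a period, then $|\EE f(\xi)-\int_{0}^{1}f|\le VD(\xi)$.
\end{lemma}

\begin{lemma}[Exponential sums \cite{GK}]\label{lem:exp}
For $\alpha>0$ and real $\beta$,
\[
\Big|\frac1N\sum_{t=1}^{N}e(\alpha t^{2}+\beta t)\Big|\le C\Big(\sqrt\alpha+\frac1{N\sqrt\alpha}\Big),\qquad
\Big|\frac1N\sum_{t=1}^{N}e(\beta t)\Big|\le\frac1{2N\operatorname{dist}(\beta,\mathbb Z)}.
\]
\end{lemma}

\subsection{Probability}
\begin{lemma}[Gaussian matrices \cite{DS}]\label{lem:gauss}
With probability at least $1-2e^{-t^{2}/2}$, all singular values of an $m\times n$ standard Gaussian matrix, $m\ge n$, are within $\sqrt n+t$ of $\sqrt m$.
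\end{lemma}

\begin{lemma}[Kolmogorov--Rogozin \cite{Petrov}]\label{lem:KR}
Consider a sum of independent random variables. Suppose that $N$ of them give probability at most $\frac12$ to every interval of length $\lambda$. Then the sum gives probability at most $C/\sqrt N$ to every such interval.
\end{lemma}

We also use the inequalities of Azuma--Hoeffding and Bernstein and the Lindeberg central limit theorem.

\section{An error analysis of all the passes with round to nearest}\label{sec:3}

\subsection{General settings}
The first assumption fixes the implementation and the second fixes the input.

\begin{assumption}\label{ass:1}
Every Gram matrix, in the algorithm and in the test, is computed by
\[
S_{0}=0,\qquad S_{l}=\fl(S_{l-1}+\fl(q_{li}q_{lj})),\qquad\GG(Q)_{ij}=S_{m}.
\]
Every system $qY=x$ is solved by $q_{j}=\fl(\fl(x_{j}-c_{j})/y_{jj})$, where $c_{j}$ is the computed value of $\sum_{i<j}q_{i}y_{ij}$.
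\end{assumption}

\begin{assumption}\label{ass:2}
The input is $X=\fl(Z)$ with $Z=M+\Gamma T$. The entries of $\Gamma\in\mathbb R^{m\times n}$ are independent $N(0,1/m)$. The matrices $M\in\mathbb R^{m\times n}$ and $T\in\mathbb R^{n\times n}$ are fixed, with $\norm{M}_{2}\le1$, $\norm{T}_{2}\le1$ and $\sigma_{\min}(T)\ge1/\kappa$.
\end{assumption}

The choice $M=0$ gives the Gaussian version of the usual test matrices with prescribed singular values. The choice $T=I/\kappa$ gives an arbitrary matrix with a small random perturbation. In this section all constants are absolute, and we require
\begin{equation}\label{eq:set}
\Lambda:=C_{0}n^{7}p^{3}\le m,\qquad m^{10}\kappa^{2}\uu\le1,\qquad 0\le s\le m^{3}\uu .
\end{equation}
The large constant $C_{0}$ is chosen last. The shift may depend on $X$, and \eqref{eq:set} admits shifts of the sizes used in \cite{Fukaya,GF}.

\subsection{Upper bounds for the true and the measured loss}
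\begin{theorem}[Error analysis of repeated CholeskyQR]\label{thm:1}
Under Assumptions~\ref{ass:1} and~\ref{ass:2} and \eqref{eq:set}, with probability at least $1-1/m$, the first $p$ passes complete and, for $1\le k<p$,
\begin{align}
\tau(Q_{k+1})&\le\sqrt{\Lambda m}\,\uu,\label{eq:t1}\\
\mu(Q_{k+1})&\le\sqrt{\Lambda\uu\min\{\mu(Q_{k}),m\uu\}}+\Lambda\uu,\label{eq:t2}\\
\mu(Q_{k+1})&\le4\Lambda\,\nu^{2^{-k}}\uu .\label{eq:t3}
\end{align}
Here $\nu=m$ in general, and we may take $\nu=\min\{m,\kappa^{2}\sqrt m\}$ when $s=0$.
\end{theorem}

Table~\ref{tab:1} compares the resulting orders for a standard Gaussian matrix. The matching lower bounds are proved in Section~\ref{sec:4}.

\begin{table}[H]
\centering
\caption{Loss of orthogonality in units of $\uu$, up to factors $m^{o(1)}$, for $M=0$, $T=I$, $s=0$, fixed $n$ and $p=O(\log m)$ satisfying \eqref{eq:set}}\label{tab:1}
\begin{tabular}{||c c c c||}
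\hline
Quantity & $2$ passes & $3$ passes & $k$ passes\\
\hline
Bound of \cite{Yamamoto,GF} & $m$ & $m$ & $m$\\
\hline
True loss $\tau$ & $m^{1/2}$ & $m^{1/2}$ & $m^{1/2}$\\
\hline
Measured loss $\mu$ & $m^{1/4}$ & $m^{1/8}$ & $m^{2^{-k}}$\\
\hline
\end{tabular}
\end{table}

\subsection{Lemmas for proving Theorem~\ref{thm:1}}
The factors $Y_{k}$ depend on all the rows, so the rows of $Q_{k}$ are not independent. We therefore prove estimates for fixed factors and then take a union bound.

We call an upper triangular floating-point matrix $Y$ with positive diagonal \emph{admissible} if its entries are integer multiples of $\uu^{4\cdot3^{n}}$ and
\[
\norm{Y}_{2}\le4,\qquad\norm{TY^{-1}}_{2}\le3,\qquad\norm{MY^{-1}}_{2}\le8 .
\]
Such a matrix has $\norm{Y^{-1}}_{2}\le3\kappa$. The identity is admissible. Each entry has at most $C2^{p}3^{n}p$ possible values, so there are at most $\exp(Cn^{3}p)$ admissible matrices.

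Let $\Pi$ be the orthogonal projector onto the complement of the range of $M$. Let $\Omega$ be the event that
\[
|\Gamma_{lj}|\le2\sqrt{p/m}\ \text{ and }\ |x_{lj}|\ge\uu\ \text{ for all }l,j,\qquad\norm{\Gamma}_{2}\le2,\qquad\sigma_{\min}(\Pi\Gamma)\ge\tfrac12 .
\]
Each $z_{lj}$ has density at most $\kappa\sqrt m$. With Lemma~\ref{lem:gauss} and \eqref{eq:set}, this gives $\PP(\Omega)\ge1-1/(2m)$.

\begin{lemma}\label{lem:pass}
On $\Omega$, all passes complete and $Y_{1}$ is admissible. For $k\ge1$ we have $\mu(Q_{k})\le m^{-5}$ and
\begin{align}
\norm{Y_{k+1}-I}_{F}&\le\mu(Q_{k})+Cn^{2}\uu,\label{eq:Y}\\
Q_{k+1}^{\top}Q_{k+1}-I&=-E(Q_{k})+O(n^{2}\uu),\label{eq:true}\\
\GG(Q_{k+1})-I&=E(Q_{k+1})-E(Q_{k})+O(n^{2}\uu).\label{eq:meas}
\end{align}
\end{lemma}
\begin{proof}
We have $\norm{Z}_{2}\le3$ and $\norm{Zw}_{2}\ge\norm{\Pi\Gamma Tw}_{2}\ge\frac12\norm{Tw}_{2}$ for all $w$. By Lemma~\ref{lem:det} and \eqref{eq:set}, the first factorization completes with $\norm{Y_{1}^{\top}Y_{1}-Z^{\top}Z}_{2}\le Cm^{3}\uu$. The singular values of $ZY_{1}^{-1}$ are therefore $1+O(m^{-7})$. This gives the three norm bounds for $Y_{1}$. The error of the substitution is at most $Cn^{3}\kappa\uu$ in norm, so $\mu(Q_{1})\le m^{-5}$.

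The entries of the matrix being factorized are multiples of $\uu^{4}$. Suppose that they and the first $i-1$ rows of $Y_{1}$ are multiples of a power of two $\eta\le\uu^{4}$. Rounding preserves the multiples of a power of two, so the numerators and the pivot in row $i$ are multiples of $\eta^{2}$. The nonzero entries of row $i$ then have modulus at least $\eta^{2}/4$, and so they are multiples of $\eta^{3}$. Hence $Y_{1}$ is admissible.

Suppose that $\mu(Q_{k})\le m^{-5}$. Lemma~\ref{lem:det} shows that the next factorization completes with $Y_{k+1}^{\top}Y_{k+1}=\GG(Q_{k})+O(n^{2}\uu)$. It also gives \eqref{eq:Y} and $Q_{k+1}=Q_{k}Y_{k+1}^{-1}+O(n^{2}\uu)$. Thus
\[
Q_{k+1}^{\top}Q_{k+1}=I-Y_{k+1}^{-\top}E(Q_{k})Y_{k+1}^{-1}+O(n^{2}\uu).
\]
Since $\norm{Y_{k+1}-I}_{F}\norm{E(Q_{k})}_{F}\le Cm^{-5}\cdot mn\uu\le\uu$, we obtain \eqref{eq:true}. Adding $E(Q_{k+1})$ gives \eqref{eq:meas}, and then $\mu(Q_{k+1})\le Cmn\uu\le m^{-5}$.
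\end{proof}

Now fix an admissible $Y$. Let $z$, $x$ and $M_{l}$ be the $l$th rows of $Z$, $X$ and $M$. Run the substitution for $qY=x$, and let
\[
v_{j}=(x_{j}-c_{j})/y_{jj}
\]
be the exact quotient, so that $|q_{j}-v_{j}|\le3\uu|v_{j}|$. These rows $v$ are independent, and they form a matrix $V(Y)$. The entries $v_{1:j}$ depend only on $z_{1:j}$. Put
\[
\bar v=zY^{-1},\qquad\rho_{l}=\norm{M_{l}Y^{-1}}_{2}+6\sqrt{np/m}.
\]
Then $\rho_{l}\le14$ and $\sum_{l}\rho_{l}^{2}\le Cnp$. We call the row \emph{$j$-typical} if $\norm{\bar v_{1:j}}_{2}\le\rho_{l}$. This fails with probability at most $2ne^{-2p}$. On $\Omega$ it holds for all $l$, $j$ and $Y$.

Lemma~\ref{lem:det}, applied to the leading $j\times j$ block, gives $\norm{(v-\bar v)_{1:j}}_{2}\le Cn^{2}\kappa\uu\norm{\bar v_{1:j}}_{2}$. Since $\kappa\sqrt\uu\le m^{-5}$, a $j$-typical row satisfies
\begin{equation}\label{eq:typ}
|z_{j}|\le56,\qquad\norm{v_{1:j}}_{2}\le2\rho_{l},\qquad\norm{(v-\bar v)_{1:j}}_{2}\le\sqrt\uu .
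\end{equation}

Let $L$ be the power of two in $[m^{3}\sqrt\uu,2m^{3}\sqrt\uu)$. A \emph{cell} is obtained by fixing $z_{1:j-1}$ and restricting $z_{j}$ to an interval $[tL,(t+1)L)$ with $t\in\mathbb Z$.

\begin{lemma}[Equidistribution after the triangular solve]\label{lem:cell}
Fix an admissible $Y$, an upper triangular $P$ with $\norm{P-I}_{2}\le\frac12$, a row $l$, indices $i\le j$, a number $b$ with $|b|\le m$, and $H\in[\uu,m\uu]$. Let $\theta=(vP)_{i}(vP)_{j}$. Outside a family of cells of total probability at most $1/m$, every cell has the following properties.
\begin{itemize}
\item[(a)] The row is $j$-typical throughout the cell.
\item[(b)] All values of $b+\theta$ on the cell lie in one binade, at distance more than $m^{2}\uu$ from its ends.
\item[(c)] Conditionally on the cell, $D(\theta/H)\le C/m$.
\end{itemize}
\end{lemma}
\begin{proof}
Given $z_{1:j-1}$, the variable $z_{j}$ is Gaussian with standard deviation at least $1/(\kappa\sqrt m)$. One cell therefore has conditional probability at most $L\kappa\sqrt m\le2m^{-3/2}$. By \eqref{eq:set}, we may discard $O(p)$ cells for each $z_{1:j-1}$ at a total cost below $1/(2m)$.

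We discard the cells on which the row is nowhere typical. The typical values of $z_{j}$ form an interval, so discarding two more cells gives (a). We also discard the cells more than $2\sqrt p$ standard deviations from the conditional mean, and the $O(p)$ remaining cells whose closure meets $\mathcal B$.

On each cell that is left, the density varies by a factor $1+O(1/m)$. So $x_{j}=\fl(z_{j})$ is within $O(1/m)$, in total variation, of a uniform point of an arithmetic progression in the closed cell. The step $\eta\le C\uu$ takes one of $O(p)$ values, and the progression has $N=L/\eta$ terms. Moreover,
\[
(vP)_{j}=Ax_{j}+B,\qquad A=P_{jj}/y_{jj}\in[\tfrac18,5\kappa],
\]
where $B$ depends only on $z_{1:j-1}$. By Lemma~\ref{lem:ET}, (c) holds if the average of $e(a\theta/H)$ over the progression has modulus at most $m^{-2}$ for $1\le a\le m$.

Let $i=j$. The phase is quadratic with leading coefficient $\alpha=aA^{2}\eta^{2}/H$. We have $\sqrt\alpha\le C\kappa\sqrt{m\uu}\le Cm^{-9/2}$ and $N\sqrt\alpha\ge AL/\sqrt H\ge m^{5/2}/8$. Lemma~\ref{lem:exp} gives the required bound.

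Let $i<j$. Then $w=(vP)_{i}$ depends only on $z_{1:j-1}$, and the phase is linear with slope $awA\eta/H$. We discard the cells for which, for some $a\le m$ and some possible $\eta$,
\[
\operatorname{dist}\Big(w,\frac{H}{aA\eta}\mathbb Z\Big)<8\sqrt\uu .
\]
These lattices have spacing at least $c/(m\kappa)$. By \eqref{eq:typ}, $w$ is within $2\sqrt\uu$ of the Gaussian variable $(\bar vP)_{i}$, whose standard deviation is at least $c/(\kappa\sqrt m)$. Each lattice thus costs probability at most $Cm\kappa\sqrt\uu\le Cm^{-4}$, and together they cost at most $Cpm^{-3}$. On the other cells, $N\operatorname{dist}(awA\eta/H,\mathbb Z)\ge L\sqrt\uu/H\ge m^{2}$, and Lemma~\ref{lem:exp} applies. These cells also have $|w|\ge8\sqrt\uu$.

For (b), regard $\theta$ as a polynomial in the real variable $x_{j}$. It is either quadratic with leading coefficient at least $\frac1{64}$, or linear with slope at least $\sqrt\uu$ in modulus. The set on which $b+\theta$ is within $2m^{2}\uu$ of a given number is covered by two intervals of length $Cm^{2}\sqrt\uu<L$. We discard the cells whose closure meets this set, for the number $0$ and for the $O(p)$ numbers $\pm2^{e}$ with $\uu\le2^{e}\le4m$. Then (b) follows by continuity.
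\end{proof}

The next lemma is the main step. It uses two classical ideas. A uniformly distributed offset makes a quantizer unbiased \cite{GS}. The variance of a randomized counter is controlled by the amount counted, whatever the number of steps \cite{Morris}.

Fix an admissible $Y$, indices $i\le j$, and upper triangular $P,P'$ within $\frac12$ of $I$ in the $2$-norm, with $f=\norm{P-P'}_{2}\le2m\uu$. For the $l$th row $v$ of $V(Y)$, put
\[
\theta_{l}=(vP)_{i}(vP)_{j},\qquad\theta'_{l}=(vP')_{i}(vP')_{j}
\]
if the row is $j$-typical, and $\theta_{l}=\theta'_{l}=0$ otherwise. Let $\epsilon_{l}=C_{2}n^{2}p\uu\rho_{l}^{2}$, where $C_{2}$ is fixed in Lemma~\ref{lem:holder}. Starting from $S_{0}=S'_{0}=0$, define
\[
S_{l}=\fl(S_{l-1}+\theta_{l}-\epsilon_{l}),\qquad S'_{l}=\fl(S'_{l-1}+\theta'_{l}+\epsilon_{l}),\qquad\Delta_{l}=\theta'_{l}-\theta_{l}+2\epsilon_{l},
\]
with one rounding per step. By \eqref{eq:typ}, all these sums are at most $Cnp$ in modulus, and
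\[
\sum_{l}|\Delta_{l}|\le\bar d:=Cnp(f+n^{2}p\uu).
\]
Let $H$ be a power of two of order $np\uu$ that is at least twice every floating-point spacing in this range.

\begin{lemma}[The difference of two rounded sums]\label{lem:two}
For $K\ge1$, with probability at least $1-Ce^{-K}$,
\begin{align}
\Big|S_{m}-\sum_{l}(\theta_{l}-\epsilon_{l})\Big|+\Big|S'_{m}-\sum_{l}(\theta'_{l}+\epsilon_{l})\Big|&\le CH\sqrt{mK},\label{eq:one}\\
S'_{m}-S_{m}-\sum_{l}\Delta_{l}&\le2\sqrt{H\bar dK}+2HK .\label{eq:two}
\end{align}
\end{lemma}
\begin{proof}
Condition on the first $l-1$ rows and apply Lemma~\ref{lem:cell} with $b=S_{l-1}-\epsilon_{l}$. We call the cells satisfying (a)--(c) good. On a good cell, $\fl$ agrees near $y=b+\theta_{l}$ with $r(\cdot)=h\,\rd(\cdot/h)$, for a fixed power of two $h\le H/2$.

The function $r(y)-y$ has period $H$, mean zero and variation $O(H)$ over a period. By Lemma~\ref{lem:ET}, the error at step $l$ has conditional mean $O(H/m)$. It is also bounded by $H$. The same holds for $S'$, so the Azuma--Hoeffding inequality gives \eqref{eq:one}.

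For \eqref{eq:two}, let $0<\lambda\le1/H$. Let $\Psi$ be the piecewise linear interpolant of $e^{\lambda x}$ at the points of $H\mathbb Z$. Then $\Psi(0)=1$ and $\Psi(x)\ge e^{\lambda x}$. The derivative of $\log\Psi$ lies between $(1-e^{-\lambda H})/H$ and $(e^{\lambda H}-1)/H$, so
\begin{equation}\label{eq:Psi}
|(\log\Psi)'-\lambda|\le\lambda^{2}H .
\end{equation}
Put $W_{l}=S'_{l}-S_{l}$ and $R_{l}=\Psi(W_{l})/\Psi(W_{l-1}+\Delta_{l})$. By \eqref{eq:Psi}, $R_{l}\le e^{2}$ and
\begin{equation}\label{eq:prod}
e^{\lambda W_{m}}\le\Psi(W_{m})\le\exp\Big(\lambda\sum_{l}\Delta_{l}+\lambda^{2}H\bar d\Big)\prod_{l}R_{l}.
\end{equation}

We claim that $R_{l}$ has conditional mean at most $1+C/m$. It suffices to show this on a good cell. Let $d=W_{l-1}+\Delta_{l}$. Since $|d|\le\bar d+mH\le m^{2}\uu$, property (b) gives $W_{l}=r(y+d)-r(y)$. On the cell, $v_{j}$ varies by at most $3\kappa L\le6m^{-2}$, so $d$ varies by at most $Cfm^{-2}\le CH/m$. Let $d^{*}$ be its maximum. By monotonicity and \eqref{eq:Psi},
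\[
R_{l}\le(1+C/m)\,\varphi(y),\qquad\varphi(y)=\frac{\Psi(r(y+d^{*})-r(y))}{\Psi(d^{*})}.
\]
If $y$ is uniform modulo $H$, then $r(y+d^{*})-r(y)$ is the stochastic rounding of $d^{*}$ to $h\mathbb Z$. Its mean is $d^{*}$, and its values lie between two consecutive multiples of $H$, where $\Psi$ is linear. Hence $\varphi$ has mean exactly $1$. Over a period it has $O(H/h)$ jumps, each of size $O(\lambda h)$, so its variation is $O(1)$. Property (c) and Lemma~\ref{lem:ET} prove the claim.

It follows that $\EE\prod_{l}R_{l}\le C$. By \eqref{eq:prod} and Markov's inequality, $W_{m}-\sum_{l}\Delta_{l}\le\lambda H\bar d+K/\lambda$ with probability at least $1-Ce^{-K}$. Take $\lambda=\min\{1/H,\sqrt{K/(H\bar d)}\}$.
\end{proof}

We say that a floating-point matrix $Q$ \emph{represents} $(Y,P)$ if $Y$ is admissible, $P$ is upper triangular with $\norm{P-I}_{2}\le\frac14$, and
\[
|Q-V(Y)P|_{lj}\le C_{1}n^{2}p\uu\rho_{l}\quad\text{for all }l,j.
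\]
The absolute constant $C_{1}$ is fixed in the proof of Theorem~\ref{thm:1}.

\begin{lemma}[H\"older continuity of the Gram error]\label{lem:holder}
With probability at least $1-1/m$, the event $\Omega$ holds and, whenever $Q$ represents $(Y,P)$ and $Q'$ represents $(Y,P')$,
\begin{align}
\norm{E(Q)}_{F}&\le C\sqrt{n^{7}p^{3}m}\,\uu,\label{eq:h1}\\
\norm{E(Q')-E(Q)}_{F}&\le C\sqrt{n^{7}p^{3}\uu\norm{P'-P}_{2}}+Cn^{5}p^{2}\uu .\label{eq:h2}
\end{align}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:two} to all admissible $Y$, all $i\le j$, and all permitted $P,P'$ with entries in $\uu\mathbb Z$. There are at most $\exp(Cn^{3}p)$ choices. With $K$ a large multiple of $n^{3}p$, all the conclusions hold together with probability at least $1-1/(2m)$. We intersect this event with $\Omega$, on which every row is typical.

If $\norm{P'-P}_{2}>m\uu$, then \eqref{eq:h2} follows from \eqref{eq:h1}, which is proved by taking $P'=P$ below. Otherwise, round the entries of $P$ and $P'$ to $\uu\mathbb Z$. This moves each matrix by at most $n\uu$. If $C_{2}$ is large in terms of $C_{1}$, both $q_{li}q_{lj}$ and $\fl(q_{li}q_{lj})$ are within $\epsilon_{l}$ of $\theta_{l}$, and likewise for $Q'$.

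Recursive summation is nondecreasing in each term. Hence $\GG(Q)_{ij}\ge S_{m}$ and $\GG(Q')_{ij}\le S'_{m}$, and
\[
E(Q')_{ij}-E(Q)_{ij}\le S'_{m}-S_{m}-\sum_{l}\Delta_{l}+4\sum_{l}\epsilon_{l}
\le C\sqrt{n^{5}p^{3}\uu\norm{P'-P}_{2}}+Cn^{4}p^{2}\uu .
\]
Exchanging $Q$ and $Q'$ and summing over the entries gives \eqref{eq:h2}. For $P'=P$ we have $S_{m}\le\GG(Q)_{ij}\le S'_{m}$, and \eqref{eq:one} gives \eqref{eq:h1}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:1}}
\begin{proof}
We work on the event of Lemma~\ref{lem:holder}. Let $P_{1}=I$ and $P_{k}=Y_{2}^{-1}\cdots Y_{k}^{-1}$. By Lemma~\ref{lem:pass}, every product of consecutive factors $Y_{r}^{-1}$ with $2\le r\le p$ is within $\frac18$ of $I$, and
\begin{equation}\label{eq:step}
\norm{P_{k+1}-P_{k}}_{2}\le C(\mu(Q_{k})+n^{2}\uu).
\end{equation}
By Lemma~\ref{lem:det}, each pass after the first commits a relative error of at most $Cn^{2}\uu$ in each row. So $Q_{k}$ represents $(Y_{1},P_{k})$ for all $k\le p$, if $C_{1}$ is large enough.

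\subsubsection*{The true loss}
The bound \eqref{eq:t1} follows from \eqref{eq:true} and \eqref{eq:h1}, if $C_{0}$ is large enough.

\subsubsection*{The measured loss}
We bound the right-hand side of \eqref{eq:meas} once by \eqref{eq:h1}, and once by \eqref{eq:h2} and \eqref{eq:step}. This gives \eqref{eq:t2}.

Now let $s=0$. The matrix $X$ represents $(I,I)$, so \eqref{eq:h1} also bounds $E(X)$. Lemma~\ref{lem:det} and $\norm{Y_{1}^{-1}}_{2}\le3\kappa$ give $\tau(Q_{1})\le C\kappa^{2}(\norm{E(X)}_{F}+n^{3}\uu)$. Hence $\mu(Q_{1})\le\kappa^{2}\sqrt{\Lambda m}\,\uu$.

In both cases, the numbers $a_{k}=\mu(Q_{k})/(\Lambda\uu)$ satisfy $a_{2}\le\sqrt\nu+1$ and $a_{k+1}\le\sqrt{a_{k}}+1$. Induction gives \eqref{eq:t3}.
\end{proof}

\begin{remark}
The conditions \eqref{eq:set} hold with $O(\log(m\kappa))$ bits when $m$ is large, but their exponents are not optimized and double precision does not meet them. They cover the range $\kappa\lesssim\uu^{-1/2}$ of CholeskyQR2 up to a power of $m$. They do not cover the larger range of Shifted CholeskyQR3.
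\end{remark}

\section{A lower bound for the true loss and the limit laws}\label{sec:4}

\subsection{General settings}
We keep Assumptions~\ref{ass:1} and~\ref{ass:2}. We fix $n$ and the number of passes $k$, and replace \eqref{eq:set} by
\begin{equation}\label{eq:reg}
m\to\infty,\qquad m^{3}\uu\to0,\qquad p=O(\log m).
\end{equation}
Constants may now depend on $k$. Let $q_{j}^{(k)}$ be the $j$th column of $Q_{k}$. For a fixed shift, it depends only on the first $j$ columns of $X$. We regard it as defined even if a later column causes a breakdown, so no condition on $\kappa$ is needed.

\subsection{The true loss and the law of the measured loss}
\begin{theorem}[The true loss does not improve]\label{thm:2}
Assume \eqref{eq:reg}, and let the shift be nonrandom with $0\le s\le\norm{Te_{1}}_{2}^{2}$. For every $\delta>0$ the following hold.
\begin{itemize}
\item[(a)] If $M=0$, then $\PP\big(|\norm{q_{1}^{(k)}}_{2}^{2}-1|\le\delta\sqrt m\,\uu\big)\le C\delta+o(1)$.
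\item[(b)] Let $n\ge2$, let $m$ be even and let $T=I$. Let $M_{l1}=m^{-1/2}$, and let $M_{l2}=m^{-1/2}$ for $l\le m/2$ and $M_{l2}=-m^{-1/2}$ for $l>m/2$. Then $\PP\big(|q_{1}^{(k)\top}q_{2}^{(k)}|\le\delta\sqrt m\,\uu\big)\le C\delta+o(1)$.
\end{itemize}
\end{theorem}

Part (b) shows that the true error need not be confined to the lengths of the columns.

\begin{theorem}[Limit laws]\label{thm:3}
Assume \eqref{eq:reg}. Let $M=0$ and $s=0$, and let $\norm{Te_{1}}_{2}$ be a power of two. Put $F_{r}=\GG(Q_{r})_{11}-1$. Then
\begin{equation}\label{eq:law}
\Big(\frac{F_{r}}{m^{2^{-r}}\uu}\Big)_{1\le r\le k}\Longrightarrow(\xi_{r})_{1\le r\le k},\qquad
\xi_{1}=\sqrt{\tfrac2{21}}\,\mathcal N_{1},\qquad\xi_{r+1}=\sqrt{\tfrac23|\xi_{r}|}\,\mathcal N_{r+1},
\end{equation}
where the $\mathcal N_{r}$ are independent standard Gaussian variables. For $k\ge2$,
\begin{equation}\label{eq:law2}
\frac{\norm{q_{1}^{(k)}}_{2}^{2}-1}{\sqrt m\,\uu}\Longrightarrow N\big(0,\tfrac1{21}\big).
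\end{equation}
\end{theorem}

Up to a constant factor, $\xi_{k}$ has the law of $k$ independent two-sided Brownian motions composed with one another and evaluated at $1$, see \cite{CK}.

\subsection{Proof of Theorem~\ref{thm:2}}
We show that the algorithm never obtains the information that it would need to do better. The product structure used below is the rectangle property from communication complexity \cite{KuN}.

\begin{proof}
Let $j=1$ in case (a) and $j=2$ in case (b). In case (a), we scale $X$ by a power of two, and $s$ by its square, so that $\norm{Te_{1}}_{2}\in(\frac12,1]$. This does not change $Q_{k}$. In case (b), we condition on the first column. The variables $\zeta_{l}=\sqrt m\,z_{lj}$ are independent and Gaussian, with means in $\{0,\pm1\}$ and variances in $[\frac14,1]$.

The \emph{record} is the list of all partial sums for the entries $(1,j)$ and $(j,j)$ of $\GG(Q_{0}),\dots,\GG(Q_{k-1})$. It determines the list $\mathbf y$ of the leading $j\times j$ blocks of $Y_{1},\dots,Y_{k}$. Given $\mathbf y$, the $l$th entry of every $q_{j}^{(r)}$ is a nondecreasing function of $\zeta_{l}$.

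For a given record, let $I_{l}$ be the set of values of $\zeta_{l}$ that carry the recorded sums at step $l-1$ to those at step $l$. Induction over the passes shows that this record occurs exactly when $\zeta_{l}\in I_{l}$ for all $l$. So the $\zeta_{l}$ remain independent when we condition on the record.

By the law of large numbers, the following hold with probability $1-o(1)$. The diagonal entries in $\mathbf y$ lie in $[\frac14,4]$, and its other entries lie in $[-1,1]$. All recorded sums with $m/5\le l\le m/2$ lie in $[c,C]$. At least $cm$ indices are \emph{eligible}, which means that $m/4\le l\le m/2$ and, in case (b), that $1\le\sqrt m\,z_{l1}\le2$. We may also assume that the first $j$ columns of $X$ have no entry of modulus below $\uu$. The argument on multiples in Lemma~\ref{lem:pass} then confines $\mathbf y$ to a fixed set of $e^{O(p)}$ values.

Call an eligible index \emph{free} if $I_{l}$ meets $[1,2]$ and has probability at least $c'm\uu$ under the unconditioned law of $\zeta_{l}$. To count the free indices, freeze one value of $\mathbf y$ and expose the rows in order. Suppose that the sums at step $l-1$ lie in $[c,C]$. As $\zeta_{l}$ runs through $[1,2]$, each new term is $O(1/m)$ and has at most two monotone pieces, while the new sums lie on grids of spacing at least $c\uu$. Thus $[1,2]$ meets only $O(1/(m\uu))$ of the possible sets $I_{l}$.

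For small $c'$, an eligible index is therefore free with conditional probability at least $c$. The Azuma--Hoeffding inequality has failure probability $e^{-cm}$ here, which allows a union bound over $\mathbf y$. Hence the actual record has at least $cm$ free indices, with probability $1-o(1)$.

Condition on such a record. If $l$ is free, the entry $(j,j)$ of the first Gram matrix fixes $\zeta_{l}^{2}$ up to $O(m\uu)$, so $\frac12\le|\zeta_{l}|\le3$ on $I_{l}$. The $l$th term of the exact inner product $q_{1}^{(k)\top}q_{j}^{(k)}$ equals
\[
A\zeta_{l}^{2}/m+O(\uu/m)\ \text{ in case (a)},\qquad(A_{l}\zeta_{l}+B_{l})/m+O(\uu/m)\ \text{ in case (b)},
\]
with fixed $B_{l}$ and fixed $A,A_{l}\ge c$. The conditional density of $\zeta_{l}$ is at most $1/(c'm\uu)$. So, for small $c''$, this term gives probability at most $\frac12$ to every interval of length $c''\uu$. Lemma~\ref{lem:KR} bounds the probability of an interval of length $2\delta\sqrt m\,\uu$ by $C(\delta+m^{-1/2})$.
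\end{proof}

\subsection{Proof of Theorem~\ref{thm:3}}
\begin{proof}
After an exact scaling, $\norm{Te_{1}}_{2}=1$. Put $a_{l}=z_{l1}^{2}$, $g_{r}=\GG(Q_{r})_{11}$, $\beta_{0}=1$ and $\beta_{r}=\prod_{i\le r}(Y_{i})_{11}^{-2}$. The $l$th term of $g_{r}$ is $\beta_{r}a_{l}(1+O(\uu))$. For fixed pivots it is a nondecreasing function of $a_{l}$. Also,
\begin{equation}\label{eq:beta}
\beta_{r+1}=(1+O(\uu))\beta_{r}/g_{r}.
\end{equation}

All estimates below hold with probability $1-o(1)$, and $\tO$ hides powers of $\log m$. Since $p=O(\log m)$, a union bound over the pivots, or over bounded intervals with ends in $\uu\mathbb Z$, costs only such a factor. We may assume that $a_{l}=\tO(1/m)$ for all $l$, that $m^{-0.6}\le|\beta_{1}-1|\le m^{-1/2}\log m$, and that the $l$th partial sum of every $g_{r}$ is within $m^{-1/2}\log m$ of $l/m$.

The variable $ma_{l}$ has the decreasing $\chi_{1}^{2}$ density. Consequently:
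\begin{itemize}
\item[(U)] For any partition into intervals of length at most $h$, making $a_{l}$ uniform on each interval changes its law by at most $C\sqrt{mh}$ in total variation.
\end{itemize}
Indeed, $[0,2h]$ has probability $O(\sqrt{mh})$, and the contributions of the other intervals telescope. For $h=O(\uu)$ the change is $o(1/m)$.

\subsubsection*{Indices near a power of two}
Let $\II$ be the set of $l$ such that $l/m$ is at distance at least $2m^{-1/2}\log m$ from $\mathcal B$. Its complement has $\tO(\sqrt m)$ elements. For $l\in\II$, step $l$ of every $g_{r}$ takes place in the binade of $l/m$. We denote its spacing by $h_{l}$, so $h_{l}=2^{-i}\uu$ when $2^{-i-1}<l/m<2^{-i}$. Summing geometric series gives
\begin{equation}\label{eq:geo}
\sum_{l\in\II}h_{l}^{2}=\big(\tfrac47+o(1)\big)m\uu^{2},\qquad\sum_{l\in\II}h_{l}a_{l}=\big(\tfrac23+\tO(m^{-1/2})\big)\uu .
\end{equation}
We need two estimates for the other indices.
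\begin{itemize}
\item[(E1)] In each $g_{r}$, the errors of the steps $l\notin\II$ add up to $\tO(m^{1/4}\uu)$.
\item[(E2)] If $|\beta_{r}-\beta_{r'}|\le m\uu$, the increments of $g_{r}$ and $g_{r'}$ at the steps $l\notin\II$ differ in total by $\tO(m^{-1/2}|\beta_{r}-\beta_{r'}|+\uu)$.
\end{itemize}
For (E1), freeze the pivots. The function $\fl(y)-y$ has mean zero between consecutive floating-point numbers. By (U) and monotonicity, each error has conditional mean $O(\uu/m)$. Apply the Azuma--Hoeffding inequality and a union bound.

For (E2), the two sequences of partial sums differ by $O(m\uu)=o(m^{-2})$. We may assume that $a_{1}\ge m^{-2}$ and that no three consecutive $a_{l}$ are below $m^{-2}$. Hence both computations round to the same grid, and start from a point of it, at all but $O(\log m)$ steps. Those steps contribute $\tO(\uu)$.

For a fixed grid and fixed $\beta<\beta'\le\beta+2m\uu$, the differences between the rounded values of $\beta'a_{l}$ and $\beta a_{l}$ are independent, nonnegative and $\tO(\uu)$. By (U), their means are at most $(\beta'-\beta+\uu)/m$. Bernstein's inequality, summed over the $O(\log m)$ grids and made uniform in $\beta,\beta'\in\uu\mathbb Z$, gives (E2).

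\subsubsection*{The first pass}
For $l\in\II$, let $h_{l}N_{l}$ be the $l$th increment of $g_{0}$, where $N_{l}$ is an integer. Put
\[
\phi_{l}=\beta_{1}a_{l}/h_{l},\qquad\psi_{l}=\beta_{1}N_{l}-\rd(\beta_{1}N_{l}).
\]
Modulo $1$, we have $\psi_{l}=(\beta_{1}-1)a_{l}/h_{l}+\tO(m^{-1/2})$. For fixed $\beta_{1}$, apply (U) with $h=h_{l}/|\beta_{1}-1|$, and then use Hoeffding's inequality and a union bound. This shows that, in each binade, the number of $\psi_{l}$ in any subinterval of $[-\frac12,\frac12]$ differs from its uniform share by $\tO(\sqrt m)$.

Call $l\in\II$ \emph{regular} if $|\psi_{l}|\ge m^{-0.48}\uu/h_{l}$. A binade of spacing $h$ contains at most $mh/\uu$ indices. So only $\tO(m^{0.52})$ indices are not regular.

Now condition on the partial sums of $g_{0}$ and on the $a_{l}$ with $l\notin\II$. This fixes $\beta_{1}$, $N_{l}$ and $\psi_{l}$. The $\phi_{l}$ are independent, and each is confined to an interval with ends $\beta_{1}(N_{l}\pm\frac12)+\tO(1/l)$. By (U), at a total cost $o(1)$, we may take them to be uniform on these intervals. By \eqref{eq:beta} and (E1),
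\begin{align}
F_{1}=g_{1}-\beta_{1}g_{0}+O(\uu)&=\sum_{l\in\II}h_{l}(\rd(\phi_{l})-\beta_{1}N_{l})+o(\sqrt m\,\uu),\label{eq:F1}\\
\beta_{1}\sum_{l}a_{l}-g_{1}&=\sum_{l\in\II}h_{l}(\phi_{l}-\rd(\phi_{l}))+o(\sqrt m\,\uu).\label{eq:E1}
\end{align}
Here the relative errors $O(\uu)$ in the terms change only $\tO(1)$ of the rounded values.

The conditional mean of $\rd(\phi_{l})-\beta_{1}N_{l}$ is always $\tO(m^{-1/2})$. For regular $l$, direct integration shows that it is
\[
(1-\beta_{1}^{-1})\big(\tfrac12\operatorname{sgn}\psi_{l}-\psi_{l}\big)+\tO(1/l).
\]
The leading term is odd in $\psi_{l}$. By the equidistribution of the $\psi_{l}$, the sum in \eqref{eq:F1} has mean $o(\sqrt m\,\uu)$. The same holds in \eqref{eq:E1}, since $\phi_{l}$ has mean $\beta_{1}N_{l}+\tO(1/l)$.

The variance of $\rd(\phi_{l})$ is $|\psi_{l}|(1-|\psi_{l}|)+o(1)$, whose average is $\frac16$. The variance of $\phi_{l}-\rd(\phi_{l})$ is $\frac1{12}+o(1)$. The central limit theorem and \eqref{eq:geo} give
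\begin{equation}\label{eq:clt}
\frac{F_{1}}{\sqrt m\,\uu}\Longrightarrow N\big(0,\tfrac2{21}\big),\qquad\frac{\beta_{1}\sum_{l}a_{l}-g_{1}}{\sqrt m\,\uu}\Longrightarrow N\big(0,\tfrac1{21}\big).
\end{equation}

\subsubsection*{The points at which a rounding changes}
Put $t_{r}=\beta_{r}/\beta_{1}-1$ and $\omega=m^{0.51}\uu$. For regular $l$, the range of $\phi_{l}$ contains exactly one point $b_{l}$ of $\mathbb Z+\frac12$. Its ends are at distance at least $|\psi_{l}|/2\gg\omega\phi_{l}$ from $\mathbb Z+\frac12$. Let $\Theta_{l}=1-\phi_{l}/b_{l}$.

If $|t_{r}|\le\omega$, the $l$th increment of $g_{r}$ is therefore $h_{l}(b_{l}+\frac12)$ when $\Theta_{l}<t_{r}-C\uu$, and $h_{l}(b_{l}-\frac12)$ when $\Theta_{l}>t_{r}+C\uu$. The $\Theta_{l}$ are independent. On $[-\omega,\omega]$, $\Theta_{l}$ has a constant density $b_{l}(1+\tO(m^{-1/2}))$, and $h_{l}b_{l}=\beta_{1}a_{l}+O(\uu)$. Bernstein's inequality and \eqref{eq:geo} give, for all intervals $J\subset[-\omega,\omega]$ at once,
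\begin{align}
\sum_{l\text{ regular}}h_{l}\mathbf 1\{\Theta_{l}\in J\}&=|J|+\tO\big(\sqrt{\uu|J|}+\uu\big),\label{eq:c1}\\
\sum_{l\text{ regular}}h_{l}^{2}\mathbf 1\{\Theta_{l}\in J\}&=\tfrac23\uu|J|+\tO\big(\uu\sqrt{\uu|J|}+\uu^{2}\big).\label{eq:c2}
\end{align}

For a nonregular $l\in\II$, the change in $h_{l}\rd((1+t)\phi_{l})$ as $t$ runs through $J$ is $O(\uu)$ and has mean $\tO(|J|/m)$. By Bernstein's inequality, these indices contribute $\tO(m^{-0.48}|J|+\uu)$ in total. Let $J_{r}$ be the interval between $t_{r}$ and $t_{r+1}$, where $r\ge1$. If $J_{r}\subset[-\omega/2,\omega/2]$, these estimates and (E2) give
\begin{equation}\label{eq:inc}
F_{r+1}-F_{r}=\operatorname{sgn}(t_{r+1}-t_{r})\sum_{l\text{ regular}}h_{l}\mathbf 1\{\Theta_{l}\in J_{r}\}+\tO(m^{-0.48}|J_{r}|+\uu).
\end{equation}

\subsubsection*{The later passes}
The intervals $J_{r}$ depend on the $\Theta_{l}$, so we reveal information in stages. First reveal all nonregular $a_{l}$. At stage $r\ge1$, reveal for each regular $l$ on which side of $[t_{r}-C\uu,t_{r}+C\uu]$ the point $\Theta_{l}$ lies, and reveal its value if it lies inside. This determines $g_{r}$ and $t_{r+1}$. After each stage, the unrevealed $\Theta_{l}$ are independent and uniform on the intervals to which they are known to belong.

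Suppose that \eqref{eq:law} holds up to $r<k$. Then $|F_{i}|=m^{2^{-i}+o(1)}\uu$ for $i\le r$. Also $t_{1}=0$, and \eqref{eq:beta} gives
\begin{equation}\label{eq:t}
t_{i+1}-t_{i}=-F_{i}+O(\uu).
\end{equation}
Let $\varepsilon=2^{-k}/200$. Let $J_{r}^{*}$ be the interval of length $m^{\varepsilon}|F_{r}|$ that adjoins $[t_{r}-C\uu,t_{r}+C\uu]$ on the side of $t_{r+1}$. It lies in $[-\omega/2,\omega/2]$. We also reveal which $\Theta_{l}$ belong to $J_{r}^{*}$.

Every division point from an earlier stage is at distance at least $|F_{r-1}|/2\gg|J_{r}^{*}|$ from $t_{r}$. So the $\Theta_{l}$ in $J_{r}^{*}$ are conditionally independent and uniform on $J_{r}^{*}$. Each falls in $J_{r}$ with probability $m^{-\varepsilon}(1+O(\uu/|F_{r}|))$.

Apply \eqref{eq:c1} and \eqref{eq:c2} to $J_{r}^{*}$. Apart from a term $\tO(\uu)$, the sum in \eqref{eq:inc} has conditional mean and variance
\[
|F_{r}|+\tO\big(m^{-\varepsilon/2}\sqrt{\uu|F_{r}|}+\uu\big)\qquad\text{and}\qquad\big(\tfrac23+o(1)\big)\uu|F_{r}| .
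\]
Its terms are at most $\uu$, which is smaller than $\sqrt{\uu|F_{r}|}$ by a power of $m$. The error term in \eqref{eq:inc} is also $o(\sqrt{\uu|F_{r}|})$. By \eqref{eq:t}, the mean cancels $F_{r}$. The central limit theorem now shows that the conditional law of $F_{r+1}/\sqrt{\frac23\uu|F_{r}|}$ tends to $N(0,1)$ in probability. This proves \eqref{eq:law} by induction.

\subsubsection*{The true error}
For $k\ge2$, \eqref{eq:law} and \eqref{eq:t} give $t_{k}=-F_{1}+o(\sqrt m\,\uu)$. Therefore
\[
\norm{q_{1}^{(k)}}_{2}^{2}-1=(1+t_{k})\beta_{1}\sum_{l}a_{l}-1+O(\uu)=\beta_{1}\sum_{l}a_{l}-g_{1}+o(\sqrt m\,\uu),
\]
and \eqref{eq:clt} gives \eqref{eq:law2}.
\end{proof}

\section{Consequences for numerical experiments}\label{sec:5}

\subsection{Comparisons and stopping rules}
Let $Q_{*}$ be the exact orthogonal factor of $X$, with every entry rounded to nearest.

\begin{corollary}\label{cor}
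Under Assumptions~\ref{ass:1} and~\ref{ass:2} and \eqref{eq:set}, let $n$ be fixed, $M=0$, $s$ nonrandom and $p=O(\log m)$. For every $\varepsilon>0$, with probability tending to $1$ as $m\to\infty$, we have for all $3\le k\le p$
\begin{align*}
\tau(Q_{k})&\ge m^{1/2-\varepsilon}\uu,&\mu(Q_{k})&\le m^{1/4+\varepsilon}\uu,\\
\tau(Q_{*})&\le3\sqrt n\,\uu,&\mu(Q_{*})&\ge m^{1/2-\varepsilon}\uu .
\end{align*}
Moreover, $\mu(Q_{k})\le8\Lambda\uu=O(\uu\log^{3}m)$ for $1+\log_{2}\log_{2}m\le k\le p$.
\end{corollary}
\begin{proof}
We may assume that $\varepsilon<\frac14$. The bounds on $\mu(Q_{k})$ follow from \eqref{eq:t3}. Theorem~\ref{thm:2} gives $|\norm{q_{1}^{(3)}}_{2}^{2}-1|\ge2m^{1/2-\varepsilon}\uu$. By \eqref{eq:true},
\[
Q_{k+1}^{\top}Q_{k+1}-Q_{k}^{\top}Q_{k}=I-\GG(Q_{k})+O(n^{2}\uu).
\]
So all passes after the third change the exact Gram matrix by $O(p\Lambda m^{1/4}\uu)$ in total. This proves the bound on $\tau(Q_{k})$.

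The bound on $\tau(Q_{*})$ is immediate. Replace the first column of $Q_{3}$ by that of $Q_{*}$. The resulting matrix represents $(Y_{1},P')$, where $P'$ differs from $P_{3}$ only in its first entry, by $O(\tau(Q_{3})+\uu)$. By \eqref{eq:t1}, \eqref{eq:t3} and \eqref{eq:h2},
\[
E(Q_{*})_{11}=E(Q_{3})_{11}+O(\Lambda m^{1/4}\uu)=1-\norm{q_{1}^{(3)}}_{2}^{2}+O(\Lambda m^{1/4}\uu).
\]
This proves the bound on $\mu(Q_{*})$.
\end{proof}

In this setting the test ranks $Q_{k}$ and $Q_{*}$ in the wrong order. A loop that runs until $\mu(Q_{k})\le8\Lambda\uu$ stops after $O(\log\log m)$ passes. From the third pass on, the true loss exceeds this tolerance by a factor $m^{1/2-o(1)}$.

\subsection{Comparison with the randomized model}
Suppose instead that, given $Q$, the rounding errors of the test were mean independent with mean zero. Let $t=\norm{q_{1}}_{2}^{2}-1$ with $|t|\le1$, and let $m\uu\le1$. Then $\GG(Q)_{11}-1$ would have mean $t$ and variance at most $Cm\uu^{2}$. If $|t|\ge\delta\sqrt m\,\uu$, Cantelli's inequality would give
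\[
\PP\big(\mu(Q)\ge|t|/2\mid Q\big)\ge\frac{\delta^{2}}{4C+\delta^{2}}.
\]
With round to nearest, in the setting of Corollary~\ref{cor}, Theorem~\ref{thm:2} gives $|t|\ge\delta\sqrt m\,\uu$ for $Q=Q_{3}$ with probability at least $1-C\delta-o(1)$. Yet the probability that $\mu(Q_{3})\ge|t|/2$ tends to zero. The Gram matrix in this test is also the first step of a fourth pass. So the assumption that \cite{GF} makes for the first Gram matrix leads to a false conclusion if it is made for all of them, even for standard Gaussian input.

\begin{remark}
The remedy is inexpensive. Pairwise summation replaces $\gamma_{m}$ in Lemma~\ref{lem:det} by $\gamma_{\lceil\log_{2}m\rceil+1}$ \cite{Higham}. Used in the test, it reveals the true loss up to $O(n\uu\log m)$. Used in the last pass, it removes the term of order $\sqrt m\,\uu$, by \eqref{eq:true}. We report no experiments, and we do not claim that our theorems explain the tables in \cite{GF}. Those have $m\le4096$ and come from MATLAB, whose summation order need not satisfy Assumption~\ref{ass:1}.
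\end{remark}

\section{Conclusions}\label{sec:6}
We have analyzed all the passes of repeated CholeskyQR with round to nearest, for recursive summation and Gaussian rows, in the regimes \eqref{eq:set} and \eqref{eq:reg}. For centred rows, the true loss of orthogonality has the order $\sqrt m\,\uu$ suggested by the randomized model, up to logarithms and powers of $n$. The measured loss obeys a different law, because successive passes commit almost the same rounding errors. For standard Gaussian input its exponent is halved by each pass. Condition numbers above $\uu^{-1/2}$, the sharp dependence on $n$, and the summation orders of optimized libraries remain open.

\end{document}
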